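\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PD}{P_{\D}}
\newcommand{\LP}{\mathcal{L}_P}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\Ra}{\widehat{R}^{\circ}}
\newcommand{\Rmc}{\widehat{R}^{\mathrm{mc}}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\BDA}{B_{\mathrm{DA}}}
\newcommand{\BFA}{B_{\mathrm{FA}}}
\newcommand{\BS}{B_{\mathrm{DA}\#}}
\newcommand{\BT}{\widetilde{B}_{\mathrm{DA}}}

\title{On the PAC-Bayes Benefits of Invariance: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
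A learner who knows a symmetry of the data can augment the training set or
average the predictor. Lyle, van der Wilk, Kwiatkowska, Gal and Bloem-Reddy
showed that Catoni's PAC-Bayes bound survives augmentation, and that averaging
lowers its KL term by an explicit gap. We give a short, self-contained proof of
both statements. An augmented data set is a mixture of i.i.d.\ data sets. If the
mixture index is made part of the hypothesis, the KL term does not change and
the required exponential moment can be computed exactly. Each statement then
follows from one use of Gibbs' inequality. We also recover the authors' ordering
of the bounds, apart from one comparison, which we show to be false and replace.
\end{abstract}

\section{Introduction}

In many prediction problems, rotating an image or reordering a point cloud
leaves the distribution of the data unchanged. Data augmentation (DA) exploits
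such a symmetry by training on transformed copies of the observations. Feature
averaging (FA) exploits it by averaging the predictor over the transformations.

The main result of \citet{lyle} is a PAC-Bayes comparison of the two methods.
It has two parts. The i.i.d.\ bound holds with the exact or Monte Carlo
augmented risk (their Theorem~4), and FA lowers the KL term by the
\emph{symmetrization gap} (their Theorem~7). Their Theorem~9, which has no
separate proof, summarizes these as an ordering of bounds.

The first part appears to face an obstacle. The individual augmented losses are
binary but dependent, and grouping them by observation makes them independent
but no longer binary. Is an extra estimate needed to get around this? We show
that none is: \textbf{once the choice of transformation is part of the
hypothesis, the losses are both binary and independent.} The bound for DA then
takes the same few lines as the bound without it, and the inequality used in
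those lines also gives the symmetrization gap.

\subsection{Summary of Results}

Table~\ref{tab:summary} compares the two proofs. Ours assumes no PAC-Bayes
theorem and no property of KL divergence beyond its definition.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the proofs.}\label{tab:summary}
\begin{tabular}{@{}p{0.19\textwidth}p{0.42\textwidth}p{0.31\textwidth}@{}}
\toprule
 & \textbf{Lyle et al.} & \textbf{This paper}\\
\midrule
Bound for DA\newline (Theorem~\ref{thm:da})
 & The general theorem of \citet{lever}, plus two comparisons of Laplace
   transforms (exact and Monte Carlo)
 & One moment identity, Markov's inequality, Lemma~\ref{lem:gibbs}, concavity
   of $\log$\\
\midrule
Gap for FA\newline (Theorem~\ref{thm:gap})
 & Measures on a graph, regular conditional distributions, the chain rule for
   KL in both orders
 & Lemma~\ref{lem:gibbs}\\
\bottomrule
\end{tabular}
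\end{table}

\textbf{Data augmentation} (Section~\ref{sec:da}). One argument proves the
baseline, exact and Monte Carlo bounds, with the original constants. The sampled
transformations may have any joint law, provided they are independent of the
data.

\textbf{Feature averaging} (Section~\ref{sec:fa}). The gap formula holds on
arbitrary measurable spaces. This step is in substance the argument of
\citet{kl}, and we claim no novelty for it. It uses the same lemma as the bound
for DA.

\textbf{Two corrections} (Appendix~\ref{app:counter}). Two of the printed claims
of \citet{lyle} are false, so we cannot prove them. First, their statement of
Catoni's bound places ``for all $\beta>0$'' inside the high-probability event.
We fix $\beta$ in advance, as Catoni does and as their own proof does. Second,
the comparison $\BFA\le\BS$ in their Theorem~9 fails. Theorem~\ref{thm:order}
proves the other comparisons and supplies a middle term for which the whole
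chain holds.

\section{Background}

A compact group $\G$ with normalized Haar measure $\lambda$ acts measurably on
$\X$. The sample $\D=(X_i,Y_i)_{i\le n}$ is i.i.d.\ from a distribution $\PD$ on
$\X\times\Y$. We call $\PD$ \textbf{invariant} if $(gX,Y)$ has the same law as
$(X,Y)\sim\PD$ for every $g\in\G$.

Predictors $f:\X\to\Y$ range over a class $F$. Whenever we speak of risks on a
class, its evaluation map $(f,x)\mapsto f(x)$ is assumed measurable. The loss
$\ell$ is measurable with values in $\{0,1\}$; it may, for instance, threshold a
real score. Write
\[
  R(f)=\E\,\ell(f(X),Y),\qquad
  \Rh(f,\D)=\frac1n\sum_{i=1}^n\ell(f(X_i),Y_i).
\]
Any risk of a distribution $Q$ on $F$ is the average of that risk over
$f\sim Q$.

\subsection{Two Uses of Invariance}

\textbf{Data augmentation} replaces $\Rh$ by one of
\[
  \Ra(f,\D)=\frac1n\sum_{i=1}^n\E_{G\sim\lambda}\,\ell(f(GX_i),Y_i),
  \qquad
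  \Rmc(f,\D)=\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m\ell(f(G_{ij}X_i),Y_i),
\]
where $(G_{ij})$ is a random array in $\G$, independent of $\D$. In
\citet{lyle} its entries are i.i.d.\ from $\lambda$.

\textbf{Feature averaging} replaces $f$ by $f^\circ=Sf$, where
$f^\circ(x)=\E_{G\sim\lambda}f(Gx)$. This presupposes outputs that can be
averaged, such as vectors of scores. We write $Q^\circ$ for the image of $Q$
under the measurable map $S:F\to F^\circ$.

\subsection{PAC-Bayes Bounds}

If $Q\ll P$ with density $q$, then $\KL{Q}{P}=\E_Q\log q$. Otherwise
$\KL{Q}{P}=\infty$. We use the following classical inequality. It is proved,
like all our statements, in Appendix~\ref{app:proofs}.

\begin{lemma}[Gibbs' inequality]\label{lem:gibbs}
Let $Q\ll P$ be probability measures, with density $q$. Let $w\ge0$ be
measurable, with $\E_Pw\le1$ and $w>0$ $Q$-a.s. Then $\log(q/w)$ has
$Q$-integrable negative part, and
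\[
  \E_Q\log\frac qw\ge0,
\]
with equality if and only if $w=q$ $Q$-a.s.
\end{lemma}

Fix a prior $P$ on $F$ and constants $\beta>0$ and $\delta\in(0,1)$, all before
anything is sampled. Set
\[
  B(r,k)=\frac{1-\exp\!\big(-\beta r-\frac1n(k+\log\frac1\delta)\big)}
              {1-e^{-\beta}},
\]
which is increasing in $r$ and in $k$. The baseline bound is the following. We
will obtain it as a special case of Theorem~\ref{thm:da}.

\begin{theorem}[{\citealp[Theorem~1.2.6]{catoni}}]\label{thm:catoni}
With probability at least $1-\delta$, every $Q$ satisfies
$R(Q)\le B\big(\Rh(Q,\D),\KL{Q}{P}\big)$.
\end{theorem}

There are several routes from here to averaged losses. The shortest that we know
treats all copies of an observation as one datum with a loss in $[0,1]$. It then
compares that loss with a Bernoulli variable by convexity
\citep{hoeffding,maurer}. The Laplace transform estimates of \citet{lyle} are
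comparisons of this kind. Another route writes a dependent sum as a mixture of
independent sums, an idea from Hoeffding's treatment of U-statistics.
\citet{ralaivola} developed it into PAC-Bayes bounds using fractional covers of
a dependency graph, and \citet{viallard} applied those bounds to perturbed
copies of observations.

Closest to our argument, \citet{chatzipantazis} place product priors and
posteriors on models and transformations in order to learn an augmentation
distribution. We use this product device with equal second factors, and apply it
to the index of Hoeffding's mixture. The combination covers Monte Carlo
augmentation, and needs neither a Bernoulli comparison nor a dependency graph.

\section{Data Augmentation Needs No Extra Estimate}\label{sec:da}

Arrange the augmented data in an array, with one row per observation. The
entries of a row are dependent, but under invariance each column is an ordinary
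i.i.d.\ sample from $\PD$. This is the only property we need.

\begin{theorem}\label{thm:da}
Let $(T,\tau)$ be a fixed probability space. Let $(\D_t)_{t\in T}$ be a jointly
measurable family of random data sets, each with law $\PD^n$, with arbitrary
dependence between them. With probability at least $1-\delta$, every $Q$
satisfies
\begin{equation}\label{eq:da}
  R(Q)\le B\big(\E_{t\sim\tau}\Rh(Q,\D_t),\ \KL{Q}{P}\big).
\end{equation}
In particular, if $\PD$ is invariant, Theorem~\ref{thm:catoni} remains true when
$\Rh$ is replaced by $\Ra$ or by $\Rmc$.
\end{theorem}

The last sentence is Theorem~4 of \citet{lyle}. In the Monte Carlo case the
probability is over $\D$ and $(G_{ij})$, and $Q$ may depend on both.

The proof works with pairs $(f,t)$, with prior $P\otimes\tau$ and posterior
$Q\otimes\tau$. A fixed pair is evaluated on a single i.i.d.\ sample, so its
number of errors is binomial. The posterior leaves the law of $t$ unchanged, so
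$t$ adds nothing to the KL term.

\section{Feature Averaging Follows from the Same Inequality}\label{sec:fa}

\subsection{The Symmetrization Gap}

For DA, the function $w$ in Lemma~\ref{lem:gibbs} is built from the losses. For
FA, it is the density of the averaged posterior, pulled back to $F$.

\begin{theorem}\label{thm:gap}
Let $\psi$ be a measurable map between any two measurable spaces. Let $Q\ll P$
be probability measures on its domain, with density $q$. Their images satisfy
$Q_\psi\ll P_\psi$, with density $q_\psi$ say, and
\begin{equation}\label{eq:gap}
  \KL{Q}{P}=\KL{Q_\psi}{P_\psi}+\Delta,
  \qquad
  \Delta=\E_{f\sim Q}\log\frac{q(f)}{q_\psi(\psi(f))}\in[0,\infty].
\end{equation}
The gap $\Delta$ is zero if and only if $q=q_\psi\circ\psi$ $Q$-a.s. In
particular, this applies to $\psi=S$ on $F=C(\X,\Y)$, for $\X$ compact metric
and $\Y$ Polish, and gives $\KL{Q^\circ}{P^\circ}\le\KL{Q}{P}$.
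\end{theorem}

This is the data processing inequality with its remainder term. It contains
Lemma~6 and Theorem~7 of \citet{lyle}. That lemma is also the tool with which
\citet{beck} treat non-compact groups.

\subsection{Ordering the Bounds}

Put $K=\KL{Q}{P}$ and $K^\circ=\KL{Q^\circ}{P^\circ}$. The four bounds of
\citet{lyle} are
\begin{align*}
  B_0&=B(\Rh(Q,\D),K), & \BDA&=B(\Ra(Q,\D),K),\\
  \BFA&=B(\Rh(Q^\circ,\D),K^\circ), & \BS&=B(\Ra(Q,\D),K+\log\LP),
\end{align*}
where
\[
  \LP=\E_{f\sim P}\,
  \frac{\E_{\D}\,e^{-n\beta\Ra(f,\D)}}{\big(1-(1-e^{-\beta})R(f)\big)^n}.
\]
Their Theorem~9 reads $\BFA\le\BS\le\BDA=B_0$. For finite $K$, the final
equality holds only when $\Ra(Q,\D)=\Rh(Q,\D)$. The chain must therefore be read
at a common empirical risk, as in the regime of vanishing training error that
motivates it. Even then its first inequality can fail
(Appendix~\ref{app:counter}).

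The pairs of Section~\ref{sec:da} suggest a different middle term. Symmetrization
factors as
\begin{equation}\label{eq:factor}
  (f,g)\ \longmapsto\ f\circ g\ \longmapsto\ f^\circ ,
\end{equation}
and we can stop halfway. Let $\widetilde Q$ and $\widetilde P$ be the images of
$Q\otimes\lambda$ and $P\otimes\lambda$ under the first map, and put
\[
  \widetilde K=\KL{\widetilde Q}{\widetilde P},\qquad
  \BT=B(\Ra(Q,\D),\widetilde K).
\]
For statements involving $\BT$, and only for those, we assume that the first map
sends $F\times\G$ measurably into $F$. This holds for $C(\X,\Y)$ with a
continuous action.

\begin{theorem}\label{thm:order}
Let $\PD$ be invariant.
\begin{enumerate}
\item[(a)] Each of $B_0$, $\BDA$, $\BS$ and $\BT$ bounds $R(Q)$, and $\BFA$
bounds $R(Q^\circ)$. Each bound holds for all $Q$ on its own event of
probability at least $1-\delta$.
\item[(b)] At any common value of the empirical risk,
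\[
  \BFA\le\BT\le\BDA=B_0
  \qquad\text{and}\qquad
  \BS\le\BDA .
\]
If each bound uses its own empirical risk, the inequalities still hold whenever
$\Rh(Q^\circ,\D)\le\Ra(Q,\D)$.
\end{enumerate}
\end{theorem}

So DA can claim the part $K-\widetilde K$ of the symmetrization gap, and FA gains
the remainder. Similar reductions of the KL term, for symmetries of the
parameters rather than of the data, appear in \citet{dziugaite} and
\citet{aladrah}.

\section{Example: Affine Scores and Sign Symmetry}

Let $\G=\{\pm1\}$ act on $[-1,1]$ by multiplication. Let $X$ be uniform, $Y=1$,
and $\ell(s,y)=\mathbf 1\{sy\le0\}$. Take $P$ uniform on the eight functions
$ax+b$ with $a\in\{\pm1,\pm2\}$ and $b\in\{\pm3\}$, and let $Q$ be the point
mass at $x+3$. All the empirical risks above vanish.

Here $\widetilde P=P$, and $\widetilde Q$ is uniform on $\{x+3,\,-x+3\}$. The
prior $P^\circ$ is uniform on the constants $\pm3$, and $Q^\circ$ is the point
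mass at $3$. Hence
\[
  K=\log8,\qquad\widetilde K=\log4,\qquad K^\circ=\log2,
\]
and $\BFA<\BT<\BDA=B_0$.

\section{Implications and Conclusions}

\textbf{Transformations need not be sampled independently or uniformly.} For
invariant data they may be shared between observations, stratified, or fixed in
advance. The bound holds as long as they are chosen independently of the data.

\textbf{Averaging helps the KL term, but its training error must be checked.}
The inequality $K^\circ\le K$ always holds. The 0--1 loss is not convex, so the
condition on empirical risks in Theorem~\ref{thm:order}(b) is not automatic.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:gibbs}]
Under $Q$, both $q$ and $w$ are almost surely positive and finite, and
$\log(q/w)\ge1-w/q$, with equality only where $w=q$. The right side is
$Q$-integrable, with mean $1-\E_P[w\mathbf 1\{q>0\}]\ge0$. All the claims follow
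on taking expectations.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:catoni} and~\ref{thm:da}}
\label{app:da}

\begin{proof}
Put $c=1-e^{-\beta}$ and $u(f)=1-cR(f)\in[e^{-\beta},1]$. For fixed $(f,t)$, the
count $n\Rh(f,\D_t)$ is binomial with parameters $n$ and $R(f)$, so
$\E\,e^{-n\beta\Rh(f,\D_t)}=u(f)^n$. Thus
\[
  w(f,t)=\delta\,e^{-n\beta\Rh(f,\D_t)}\,u(f)^{-n}
\]
has expectation $\delta$. By Tonelli's theorem and Markov's inequality,
$\E_{P\otimes\tau}w\le1$ with probability at least $1-\delta$. Fix an outcome in
this event, which does not involve $Q$.

Given $Q$, write $r=\E_{t\sim\tau}\Rh(Q,\D_t)$ and $K=\KL{Q}{P}$. We may assume
$K<\infty$, since $B(r,\infty)=1/c>1$. The density of $Q\otimes\tau$ with
respect to $P\otimes\tau$ is $q(f)$. Lemma~\ref{lem:gibbs} and the concavity of
$\log$ give
\begin{equation}\label{eq:key}
\begin{aligned}
  0\le\E_{Q\otimes\tau}\log\frac qw
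   &=K+\log\tfrac1\delta+n\beta r+n\,\E_Q\log u\\
   &\le K+\log\tfrac1\delta+n\beta r+n\log\big(1-cR(Q)\big).
\end{aligned}
\end{equation}
Solving for $R(Q)$ gives \eqref{eq:da}.

The three special cases are these choices:
\[
\begin{array}{llll}
  T & \tau & \D_t & \E_{t\sim\tau}\Rh(Q,\D_t)\\[2pt]\hline\\[-10pt]
  \text{one point}\quad & \text{point mass}\quad & \D & \Rh(Q,\D)\\
  \G & \lambda & (tX_i,Y_i)_{i\le n} & \Ra(Q,\D)\\
  \{1,\dots,m\} & \text{uniform} & (G_{it}X_i,Y_i)_{i\le n}\quad & \Rmc(Q,\D)
\end{array}
\]
In the second line, $\D_t$ has law $\PD^n$ by invariance. In the third, the same
is true conditionally on $(G_{ij})$, and hence unconditionally.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

\begin{proof}
If $P(\psi^{-1}A)=0$ then $Q(\psi^{-1}A)=0$, so $Q_\psi\ll P_\psi$. Put
$w=q_\psi\circ\psi$. Changing variables gives
\[
  \E_Pw=1,\qquad Q(w=0)=Q_\psi(q_\psi=0)=0,\qquad
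  \E_Q\log w=\KL{Q_\psi}{P_\psi}.
\]
Lemma~\ref{lem:gibbs} now gives $\Delta\ge0$ and the case of equality. To obtain
\eqref{eq:gap}, integrate $\log q=\log w+\log(q/w)$ against $Q$. Both summands
have integrable negative part (the first because $x\log x\ge-1/e$), so this is
valid even if a term is infinite.

For the last assertion we only need $S$ to be measurable. Give $F^\circ$ the
$\sigma$-algebra generated by the evaluations, which on $C(\X,\Y)$ is the Borel
$\sigma$-algebra. For each $x$ the map $(f,g)\mapsto f(gx)$ is measurable, so
$f\mapsto f^\circ(x)$ is measurable by Fubini's theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}

\begin{proof}
(a) Theorem~\ref{thm:da} gives $\BDA$. Theorem~\ref{thm:catoni} with the priors
$P$, $P^\circ$ and $\widetilde P$ gives $B_0$, $\BFA$ and $\BT$. For the last of
these, $R(\widetilde Q)=R(Q)$ by invariance, and
$\Rh(\widetilde Q,\D)=\Ra(Q,\D)$ by Fubini's theorem.

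For $\BS$, take $w(f)=\delta\,e^{-n\beta\Ra(f,\D)}u(f)^{-n}/\LP$. By the
definition of $\LP$ we have $\E_\D\E_Pw=\delta$, so $\E_Pw\le1$ with probability
at least $1-\delta$. On that event the computation \eqref{eq:key} holds with
$r=\Ra(Q,\D)$ and with $K+\log\LP$ in place of $K$.

(b) Since $B$ is increasing in both arguments, it suffices to compare the second
arguments. Theorem~\ref{thm:gap} says that a measurable map cannot increase KL;
without absolute continuity this is trivial. So $K^\circ\le K$. Left invariance
of $\lambda$ gives $S(f\circ g)=Sf$, so $S$ sends $\widetilde Q$ to $Q^\circ$
and $\widetilde P$ to $P^\circ$. Applying Theorem~\ref{thm:gap} to both maps in
\eqref{eq:factor},
\[
  K^\circ\le\widetilde K\le\KL{Q\otimes\lambda}{P\otimes\lambda}=K .
\]
Finally, let $\D_g=(gX_i,Y_i)_{i\le n}$. Convexity of the exponential gives
\[
  \E_\D\,e^{-n\beta\Ra(f,\D)}
  \le\E_{G\sim\lambda}\E_\D\,e^{-n\beta\Rh(f,\D_G)}=u(f)^n ,
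\]
so $\log\LP\le0$.
\end{proof}

\section{Counterexamples}\label{app:counter}

\textbf{The comparison $\BFA\le\BS$ can fail.} Let $\G=\{\pm1\}$ act on
$\{-1,0,1\}$ by multiplication. For $\varepsilon\in(0,1)$, let $X$ take each of
the values $\pm1$ with probability $\varepsilon/2$. Let $Y=1$ and
$\ell(s,y)=\mathbf 1\{sy\le0\}$. Let $P=Q$ be the point mass at $f(x)=1+2x$, so
that $K=K^\circ=0$. The average loss of $f$ is $0$ on the orbit $\{0\}$ and
$1/2$ on the orbit $\{\pm1\}$. By the strict inequality between the geometric
and arithmetic means,
\[
  \LP=\left(\frac{1-\varepsilon+\varepsilon e^{-\beta/2}}
                 {1-\varepsilon+\varepsilon(1+e^{-\beta})/2}\right)^{n}<1 .
\]
If every $X_i$ is $0$, all the empirical risks vanish and
\[
  \BS=B(0,\log\LP)<B(0,0)=\BFA .
\]
This event has probability $(1-\varepsilon)^n$, which can be arbitrarily close
to one. If instead every $X_i$ is $1$, then $\Rh(Q,\D)=0$ and $\Ra(Q,\D)=1/2$.
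So $\BDA=B_0$ does not hold sample by sample.

\medskip
\textbf{The parameter $\beta$ must be fixed in advance.} Take $n=2$ and the
trivial group, so that augmentation has no effect. Let $Y\in\{0,1\}$ equal $1$
with probability $3/5$, and use the misclassification loss. Let $F$ consist of
the constant classifiers $h_0$ and $h_1$, with $P(h_1)=2/5$. Then $R(h_1)=2/5$,
$R(h_0)=3/5$ and $R(P)=13/25$. First evaluate $B_0$ at $\delta=1$.
\begin{itemize}
\item If both labels are $1$, let $Q$ be the point mass at $h_1$. As
$\beta\to\infty$, $B_0\to1-\sqrt{2/5}<2/5$.
\item If both labels are $0$, let $Q$ be the point mass at $h_0$. As
$\beta\to\infty$, $B_0\to1-\sqrt{3/5}<3/5$.
\item If the labels differ, let $Q=P$. As $\beta\to0$,
$B_0=(1+e^{-\beta/2})^{-1}\to1/2<13/25$.
\end{itemize}
In each case some $\beta\in(0,\infty)$ gives $B_0<R(Q)$. By continuity, these
three strict inequalities persist for all $\delta<1$ close enough to $1$. For
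such $\delta$, the event that the bound holds for all $Q$ and all $\beta$ has
probability zero. The version uniform in $\beta$ corresponds to the conjectured
PAC-Bayes-kl bound discussed by \citet{foong}. This example does not address
that bound for small $\delta$.

\end{document}
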